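# The sharp high-order block RIP for non-convex recovery of block-sparse signals with random directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed $l_2/l_p$ minimization is known to recover all block $s$-sparse signals stably when $\delta_{ts}<\phi(t,p)$, $1<t\le2$. This bound does not improve with the block length, and it is optimal at $t=2$. We show that it can be exceeded once a fixed positive fraction of the active blocks have independent random directions, spread over at least $C\log(\mathrm eM/s)$ dimensions, where $M$ is the number of blocks. The matrix is deterministic, and the support, the amplitudes, the noise and the remaining directions are arbitrary. We determine the sharp threshold in this model for every $t>0$, every $0<p\le1$ and every fraction. When all directions are random, it is at least $1-p\,t^{1-2/p}$. For $p=1/2$ and $t=3/2$, it raises the admissible constant from $0.591$ to $0.939$.

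**Keywords.** Compressed sensing; block restricted isometry property; mixed $l_2/l_p$ minimization; random directions; sharp threshold.

## 1 Introduction

Block-sparse recovery, which arises in multichannel sensing and in grouped regression, asks for a signal $x\in\mathbb R^N$ given
$$y=\Phi x+e .$$
Here $\Phi\in\mathbb R^{n\times N}$ is known and $e$ is noise. The signal consists of blocks $x[1],\dots,x[M]$ of lengths $d_1,\dots,d_M$, and it is *block $s$-sparse* if at most $s$ of them are nonzero. For $0<p\le1$ write $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$. We study the program
$$\hat x\in\arg\min_{\tilde x}\|\tilde x\|_{2,p}^p\quad\text{s.t.}\quad y-\Phi\tilde x\in\mathcal B,\tag{1.1}$$
where $\mathcal B$ is $\mathcal B^{l_2}(\varepsilon)=\{e:\|e\|_2\le\varepsilon\}$ or $\mathcal B^{DS}(\varepsilon)=\{e:\|\Phi^\top e\|_\infty\le\varepsilon\}$.

**Definition 1.1** (Block RIP [1]). The constant $\delta_m$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all block $m$-sparse $x$. For real $m$ we put $\delta_m=\delta_{\lceil m\rceil}$.

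For $p=1$, the sharp bound on $\delta_{ts}$ is $\sqrt{(t-1)/t}$ when $t\ge4/3$ [2] and $t/(4-t)$ when $t<4/3$ [3]. Block versions are in [4, 5]. For $p<1$, Zhang and Li [6] found the optimal bound on $\delta_{2s}$, and other orders were studied in [7, 8, 9]. For $t>1$ let
$$\phi(t,p)=\frac{\mu}{\frac{2-p}{t-1}-\mu},\qquad\text{where }\mu>0\text{ solves }\ \frac p2\mu^{2/p}+\mu=\frac{2-p}{2(t-1)}.\tag{1.2}$$
Huang, Liu, Hou and Wang [10, Theorem 3.1] proved that $\delta_{ts}<\phi(t,p)$ for some $1<t\le2$ gives
$$\|\hat x-x\|_2\le C_1(\varepsilon+\rho)+C_2\|x_{-\max(s)}\|_2\tag{1.3}$$
for $\mathcal B=\mathcal B^{l_2}(\varepsilon)$, provided $\|e\|_2\le\rho$ and $\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2\le\varepsilon$. Here $\sigma(\Phi)$ is the spectral norm, and $x_{-\max(s)}$ is $x$ with its $s$ largest blocks set to zero.

The value $\phi(2,p)$ is the optimal scalar bound of [6]. A scalar counterexample becomes a block counterexample when it is tensored with an identity matrix. Long blocks therefore cannot raise this bound if every signal must be recovered.

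Eldar and Rauhut [11] showed that long blocks do help on average. They proved that $l_2/l_1$ minimization recovers multichannel signals with a fixed support and random rows when $\delta_{s+1}$ is small enough. Related sufficient conditions for the convex program appear in [12, 13]. We know of no sharp RIP threshold of this kind, and of no such result for $p<1$.

In this paper, up to $\alpha s$ active blocks are arbitrary and the others have independent random directions. We prove (1.3) with $\phi(t,p)$ replaced by a threshold $\psi_\alpha(t,p)$, and we show that $\psi_\alpha$ cannot be increased. For every $\alpha<1$ it is strictly larger than $\phi$, and strictly larger than any bound that is valid for all signals and all $s$.

The gain is greatest for small $p$. A bound valid for all signals cannot exceed $t/(4-t)$ when $t<2$, and $1-\phi(2,p)>p/9$. In contrast, for each $t>1$ the gap $1-\psi_0(t,p)$ is exponentially small in $1/p$.

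The idea is that random directions decouple the active blocks. The RIP can then be applied to one such direction at a time, so these directions need not occupy $s$ of the $ts$ available blocks.

Section 2 defines the model and the threshold and proves four lemmas. Section 3 states the results, Section 4 compares the bounds numerically, Section 5 gives the proofs, and Section 6 concludes.

## 2 Preliminaries

For a set $I$ of block indices, $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. We identify $\mathbb R^{d_i}$ with the corresponding subspace of $\mathbb R^N$. Throughout, $1\le s\le M$.

**Definition 2.1.** Independent random unit vectors $\xi_i\in\mathbb R^{d_i}$, $1\le i\le M$, are *$d$-spread directions* if
$$\mathbb E\exp\langle\xi_i,v\rangle\le\exp\big(\|v\|_2^2/(2d)\big)\qquad\text{for all }i\text{ and all }v\in\mathbb R^{d_i}.$$
Let $0\le\alpha\le1$. A signal $x$, with a set $T$ indexing $s$ largest blocks, is *$\alpha$-admissible* if $x[i]\in\mathbb R\xi_i$ for all but at most $\alpha s$ indices $i\in T$. We write $x_{\max(s)}=x_T$ and $x_{-\max(s)}=x_{T^c}$.

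Standard examples of $d$-spread directions are uniform vectors on the unit sphere of a subspace of dimension at least $d$, and normalized random sign vectors of length at least $d$. Every signal is $1$-admissible.

For $c\ge0$ put
$$\Gamma(c)=\sup_{a\ge0}\big\{a^p-((a-c)^2+1)^{p/2}\big\}.$$
For $0\le\delta<1$ and $z=2\delta/(1+\delta)$ put
$$U(\delta)=\sup_{b\ge1}\{1+zb^p-(1-z)b^2\},\qquad R(\delta)=\sup_{c\ge0}\{z+z\Gamma(c)-(1-z)c^2\}.$$
These will be the amounts of RIP order used by an arbitrary block and by a random block, respectively. We also need $V(\delta)=\sup_{b\ge0}\{zb^p-(1-z)b^2\}$.

**Lemma 2.1.** *For each $t>0$, the equation*
$$\alpha U(\delta)+(1-\alpha)R(\delta)=t\tag{2.1}$$
*has a unique solution $\delta=\psi_\alpha(t,p)\in(0,1)$, which is continuous and increasing in $t$. Moreover:*

1. *$V\le R<U\le1+V$ on $(0,1)$, and $V(\phi(t,p))=t-1$ for $t>1$. Hence, for $t>1$ and $\alpha<1$,*
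$$\phi(t,p)\le\psi_1(t,p)<\psi_\alpha(t,p)\le\psi_0(t,p)\le\phi(t+1,p).$$
2. *$\psi_0(t,p)\ge1-p\,t^{1-2/p}$.*
3. *$\psi_0(t,1)=t/(1+\sqrt{t^2-t+1})$.*

*Proof.* Let $w=((a-c)^2+1)^{1/2}\ge1$. Then $a\le c+w$, so concavity gives $a^p-w^p\le(1+c)^p-1$. Taking $a=c$ and $a\to\infty$ gives lower bounds, and so
$$\max\{0,c^p-1\}\le\Gamma(c)\le(1+c)^p-1\le c^p.\tag{2.2}$$
As functions of $z\in[0,1)$, the quantities $U,R,V$ are finite and convex. They vanish at $0$, are positive for $z>0$, and tend to infinity as $z\to1$. They are therefore continuous and strictly increasing, which proves the first assertion.

(1) Clearly $U\le1+V$, and (2.2) gives $V\le R\le z+V$. Let $c$ attain the supremum defining $V$, and take $b=\sqrt{1+c^2}$ in $U$. Then
$$U\ge z+z(1+c^2)^{p/2}-(1-z)c^2>z+V\ge R.$$
At $\delta=\phi(t,p)$ we have $z=2(t-1)\mu/(2-p)$, and (1.2) reads $1-z=\frac p2z\mu^{2/p-1}$. The maximizer in $V$ is then $b=\mu^{-1/p}$, so $V=(1-p/2)z/\mu=t-1$.

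(2) Put $b=1+c$. Since $b^p+c^2\ge1+c^2\ge b^2/2$, the bound (2.2) gives, at $\delta=\psi_0(t,p)$,
$$t=R\le\sup_{b\ge0}\Big\{b^p-\frac{1-z}2b^2\Big\}=\Big(1-\frac p2\Big)\Big(\frac p{1-z}\Big)^{p/(2-p)}.$$
Now use $(1-p/2)^{2/p-1}\le1/2$ and $1-\delta\le2(1-z)$.

(3) For $p=1$ we have $\Gamma(c)=c$, so $R=(2\delta-\delta^2)/(1-\delta^2)$. ∎

The next lemma is a weighted form of the convex decomposition argument of Cai and Zhang [2]. It is important that the weights need not depend on the vector $g$.

**Lemma 2.2.** *Let $0\le\delta<\bar\delta<1$ and $z=2\bar\delta/(1+\bar\delta)$. There are $\kappa,C_0>0$, depending only on $\delta$ and $\bar\delta$, with the following property. Suppose that $\delta_m\le\delta$, that $I$ and $J$ are disjoint, and that $q\in(0,1]^J$ satisfies $|I|+\sum_{j\in J}q_j\le m$. Then every $g$ supported on $I\cup J$ satisfies*
$$Q_{I,J,q}(g):=\frac{z^2}4\sum_{j\in J}\frac{\|g[j]\|_2^2}{q_j}-(1-z)\|g_I\|_2^2+C_0\|\Phi g\|_2^2\ge\kappa\|g\|_2^2.$$

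*Proof.* We may take $m$ to be an integer. The polytope $\{q\in[0,1]^J:\sum q_j\le m-|I|\}$ has integral vertices. So there is a random set $S\subset J$ with $|S|\le m-|I|$ and $\mathbb P(j\in S)=q_j$. The vector $u=\sum_{j\in S}g[j]/q_j$ satisfies
$$\mathbb Eu=g_J,\qquad \mathbb E\|u\|_2^2=D:=\sum_{j\in J}\|g[j]\|_2^2/q_j\ge\|g_J\|_2^2.$$

Let $\Phi_I^\dagger$ be the pseudoinverse of the submatrix formed by the blocks in $I$, taken to be zero if $I=\emptyset$. Put $v=u-\Phi_I^\dagger\Phi u$. This vector is block $m$-sparse and $(\Phi^\top\Phi v)_I=0$. Hence
$$\|v_I\|_2=\|((\Phi^\top\Phi-\mathrm{Id})v)_I\|_2\le\delta\|v\|_2,$$
which means $\|\Phi_I^\dagger\Phi u\|_2\le\delta(1-\delta^2)^{-1/2}\|u\|_2$. Since $g_I=\Phi_I^\dagger\Phi g-\mathbb E\,\Phi_I^\dagger\Phi u$, we obtain
$$\|g_I\|_2\le\frac{\delta}{\sqrt{1-\delta^2}}\sqrt D+\frac{\|\Phi g\|_2}{\sqrt{1-\delta}}.$$

Choose $\nu$ with $\frac{\delta^2}{1-\delta^2}<\nu<\frac{\bar\delta^2}{1-\bar\delta^2}=\frac{z^2}{4(1-z)}$. Then $\|g_I\|_2^2\le\nu D+C'\|\Phi g\|_2^2$ for some $C'=C'(\delta,\nu)$. It suffices to take $\kappa>0$ with $(1-z+\kappa)\nu+\kappa\le z^2/4$, and $C_0=(1-z+\kappa)C'$. ∎

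Randomness of the directions enters only through the following consequence of standard decoupling (see [14, Chapter 8]).

**Lemma 2.3.** *Let the $\xi_i$ be $d$-spread, let $|F|\le s$, and let $A$ be a fixed matrix of spectral norm at most $\Lambda$. Then $Z=\sum_{i,j\in F,\,i\ne j}\langle\xi_i,A\xi_j\rangle$ satisfies*
$$\mathbb P(Z>\omega s)\le\exp\big(-\omega^2sd/(32\Lambda^2)\big)\qquad(\omega>0).$$

*Proof.* Let $W$ be a uniformly random subset of $F$, and write $\xi_W=\sum_{i\in W}\xi_i$. Then $Z=4\,\mathbb E_W\langle\xi_W,A\xi_{F\setminus W}\rangle$. Apply Jensen's inequality and integrate first over the $\xi_i$ with $i\in W$. Since $\|A\xi_{F\setminus W}\|_2^2\le\Lambda^2s$, this gives $\mathbb E\exp(\lambda Z)\le\exp(8\lambda^2\Lambda^2s/d)$. Markov's inequality with $\lambda=\omega d/(16\Lambda^2)$ completes the proof. ∎

For $h\in\mathbb R^N$ and an index set $T_1$, define
$$c_j=\begin{cases}\langle h,\xi_j\rangle,&j\in T_1,\\0,&j\notin T_1,\end{cases}\qquad b_j=\|h[j]-c_j\xi_j\|_2.\tag{2.3}$$
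Thus $\|h[j]\|_2^2=b_j^2+c_j^2$. The following lemma is our main tool. Its conclusion (2.5) controls all the $c_j$, although they take up no part of the order in (2.4).

**Lemma 2.4.** *Let $\delta,\bar\delta,z,C_0$ be as in Lemma 2.2, and let $0<\tau<t$ and $K\ge1$. There is $C_*$, depending only on these numbers, with the following property. Suppose that $\delta_{ts+2}\le\delta$ and that the directions are $d$-spread with $d\ge C_*\log(\mathrm eM/s)$. Then, with probability at least $1-\exp(-sd/C_*)$, the following holds for all $h$, all $I$, and all $T_1$ with $|T_1|\le s$.*

*If $b_j\le1$ and $|c_j|\le K$ for $j\notin I$, and if $B=\sum_{j\notin I}b_j$ satisfies*
$$|I|+\frac z2B\le(t-\tau)s+1,\tag{2.4}$$
*then*
$$(1-z)\Big(\|h_I\|_2^2+\sum_{j\notin I}c_j^2\Big)\le\frac z2B+2C_0\|\Phi h\|_2^2+\tau s.\tag{2.5}$$

*Proof.* Put $B_0=2(t+1)/z$, so that (2.4) implies $B\le B_0s$. Let $\omega$ be the reciprocal of a positive integer, small enough that
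$$\sqrt{3\omega B_0}+6C_0B_0\omega+3\omega\le\tau.\tag{2.6}$$

*Step 1: the event.* Call $(I,J,q,f)$ a *configuration* if:

- $I$ and $J$ are disjoint;
- $q_j\in\frac z2\{\omega,2\omega,\dots,1\}$ for $j\in J$, and $|I|+\sum_Jq_j\le ts+1$;
- $f_j\in\omega\mathbb Z\cap[-K/\omega,K/\omega]$ for $j\in J$, and at most $s$ of the $f_j$ are nonzero.

A configuration has $|I\cup J|\le Ls$, where $L=B_0/\omega$. Each index in $I\cup J$ carries one of $L'=L'(K,\omega)$ labels. Also
$$\sum_{l\le Ls}\binom Ml\le(M/s)^{Ls}(1+s/M)^M\le(M/s)^{Ls}\mathrm e^s.$$
So there are at most $\exp(L''s\log(\mathrm eM/s))$ configurations, where $L''$ depends only on $L$ and $L'$.

For each configuration, regard $Q=Q_{I,J,q}$ as a symmetric matrix on the blocks $I\cup J$. It is deterministic, and $\|Q^{-1}\|\le1/\kappa$ by Lemma 2.2. Apply Lemma 2.3 with $\Lambda=K^2/(\omega^2\kappa)$ and take a union bound. For $C_*$ large enough, with the stated probability every configuration satisfies
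$$\sum_{i\ne j}f_if_j\langle\xi_i,Q^{-1}\xi_j\rangle\le\omega s.\tag{2.7}$$
Fix directions for which this holds.

*Step 2: the diagonal terms.* For $j\in J$ put $w_j=z^2/(4q_j)$ and $\lambda_j=w_j+1-z$. Then $1/2\le\lambda_j\le1/\omega$. The RIP has order $ts+2$, so Lemma 2.2 still applies after the single index $j$ is moved from $J$ to $I$. This gives $Q(v)\ge\lambda_j\|v[j]\|_2^2\ge\lambda_j\langle v,\xi_j\rangle^2$ for all $v$ supported on $I\cup J$. Taking $v=Q^{-1}\xi_j$ yields
$$\langle\xi_j,Q^{-1}\xi_j\rangle\le1/\lambda_j.\tag{2.8}$$

*Step 3: rounding.* Let $h,I,T_1$ satisfy the hypotheses. We use a form of Maurey's empirical method. Independently for each $j\notin I$, round $b_j$ to a neighbouring point $\tilde b_j\in\omega\mathbb Z\cap[0,1]$ with $\mathbb E\tilde b_j=b_j$. The variance of $\tilde b_j$ is at most $\omega b_j$. Put $\tilde B=\sum_{j\notin I}\tilde b_j$, and define $g$ by $g_I=h_I$ and
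$$g[j]=c_j\xi_j+\frac{\tilde b_j}{b_j}\big(h[j]-c_j\xi_j\big)\qquad(j\notin I),$$
omitting the second term when $b_j=0$.

The blocks of $g-h$ are independent and centred, and $\delta_1<1$. Hence
$$\mathbb E\big[\|\Phi(g-h)\|_2^2+(\tilde B-B)^2\big]\le3\omega B\le3\omega B_0s.$$
We can therefore fix an outcome with
$$\tilde B\le B+\sqrt{3\omega B_0}\,s,\qquad\|\Phi g\|_2^2\le2\|\Phi h\|_2^2+6\omega B_0s.\tag{2.9}$$

Let $J=\{j\notin I:\tilde b_j>0\text{ or }j\in T_1\}$ and $q_j=\frac z2\max\{\tilde b_j,\omega\}$. Let $f_j$ be $\lambda_jc_j$ rounded towards zero to $\omega\mathbb Z$. By (2.4), (2.6) and (2.9),
$$|I|+\sum_Jq_j\le|I|+\frac z2(\tilde B+\omega s)\le ts+1.$$
So $(I,J,q,f)$ is a configuration, and $g$ is supported on $I\cup J$.

*Step 4: conclusion.* Put $\zeta=\sum_Jf_j\xi_j$. From $Q(g-Q^{-1}\zeta)\ge0$, (2.7) and (2.8),
$$\begin{aligned}Q(g)&\ge2\langle\zeta,g\rangle-\langle\zeta,Q^{-1}\zeta\rangle\ge\sum_J\Big(2f_jc_j-\frac{f_j^2}{\lambda_j}\Big)-\omega s\\&=\sum_J\Big(\lambda_jc_j^2-\frac{(f_j-\lambda_jc_j)^2}{\lambda_j}\Big)-\omega s\ge\sum_J\lambda_jc_j^2-3\omega s.\end{aligned}$$
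On the other hand, $w_j\tilde b_j^2=\frac z2\tilde b_j$, so
$$Q(g)=\sum_Jw_jc_j^2+\frac z2\tilde B-(1-z)\|h_I\|_2^2+C_0\|\Phi g\|_2^2.$$
Since $\lambda_j-w_j=1-z$, these two relations together with (2.9) and (2.6) give (2.5). ∎

## 3 Main Results

**Theorem 3.1.** *Let $t>0$, $0<p\le1$, $0\le\alpha\le1$ and $0\le\delta<\psi_\alpha(t,p)$. There is $C=C(t,p,\alpha,\delta)$ with the following property. Let $\Phi$ be a fixed matrix with*
$$\delta_{ts+2}\le\delta,\tag{3.1}$$
*and let the directions be $d$-spread with $d\ge C\log(\mathrm eM/s)$. Then, with probability at least $1-\exp(-sd/C)$, all $\alpha$-admissible $x$ and all $\tilde x\in\mathbb R^N$ satisfy*
$$\|\tilde x-x\|_2\le C\|\Phi(\tilde x-x)\|_2+Cs^{\frac12-\frac1p}\Big(\|\tilde x\|_{2,p}^p-\|x\|_{2,p}^p+2\|x_{-\max(s)}\|_{2,p}^p\Big)_+^{1/p}.\tag{3.2}$$

*On this event, let $x$ be $\alpha$-admissible, let $y=\Phi x+e$ with $\|e\|_2\le\rho$, and let $\hat x^{l_2}$ solve (1.1) with $\mathcal B=\mathcal B^{l_2}(\varepsilon)$. If $\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2\le\varepsilon$, then*
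$$\|\hat x^{l_2}-x\|_2\le C(\varepsilon+\rho)+(1+C\sigma(\Phi))\|x_{-\max(s)}\|_2.\tag{3.3}$$
*If only $\rho\le\varepsilon$, then*
$$\|\hat x^{l_2}-x\|_2\le C(\varepsilon+\rho)+2^{1/p}Cs^{\frac12-\frac1p}\|x_{-\max(s)}\|_{2,p}.\tag{3.4}$$

**Remark 3.1.** For $s\ge s_*(t,p,\alpha,\delta)$, condition (3.1) can be replaced by $\delta_{ts}\le\delta$, which is the order used in [10]. To see this, apply the theorem with some $t'<t$ such that $\delta<\psi_\alpha(t',p)$, and note that $t's+2\le ts$ for large $s$.

**Remark 3.2.** One event serves all signals. The support, the amplitudes, the tail, the noise and the $\alpha s$ exceptional blocks may be chosen with knowledge of $\Phi$ and of all the directions. For $\alpha=1$ the proof may take $T_1=\emptyset$ and $f=0$. The conclusion then holds for every signal, with no randomness and no condition on $d$.

**Theorem 3.2.** *On the event of Theorem 3.1, let $x$ be $\alpha$-admissible and let $y=\Phi x+e$. Suppose that $\|\Phi^\top e\|_\infty\le\rho$ and $\rho+\sigma^2(\Phi)\|x_{-\max(s)}\|_2\le\varepsilon$. Then every solution $\hat x^{DS}$ of (1.1) with $\mathcal B=\mathcal B^{DS}(\varepsilon)$ satisfies*
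$$\|\hat x^{DS}-x\|_2\le4C^2\sqrt{s\,d_{\max}}\;\varepsilon+\|x_{-\max(s)}\|_2,\qquad d_{\max}=\max_id_i.$$

**Remark 3.3.** For $p<1$, the corresponding bound in [10, Theorem 3.2] contains an additional factor that grows like $\sqrt N$.

Randomness can also be moved from the signal to the sensor, much as column signs are randomized in [15].

**Corollary 3.1.** *On the event of Theorem 3.1, every $\alpha$-admissible block $s$-sparse $x$ is the unique solution of (1.1) with $y=\Phi x$ and $\mathcal B=\{0\}$.*

*Further, suppose that $\delta_{ts+2}\le\delta<\psi_0(t,p)$ and $d=\min_id_i\ge C\log(\mathrm eM/s)$. Let $O$ be block diagonal with independent Haar orthogonal blocks. Then, for every fixed $x\in\mathbb R^N$, the conclusions (3.3) and (3.4) hold for the sensing matrix $\Phi O$ with probability at least $1-\exp(-sd/C)$.*

The threshold cannot be raised, however large $d$ is.

**Theorem 3.3.** *Let $t>0$, $0<p\le1$ and $0\le\alpha\le1$.*

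1. *Let $\psi_\alpha(t,p)<\delta<1$. For all sufficiently large $s$ and every integer $d\ge1$, there are a block structure, a matrix $\Phi$ with $\delta_{ts+2}\le\delta$, and $d$-spread directions with the following property. For every outcome of the directions, some $\alpha$-admissible block $s$-sparse $x$ fails to solve (1.1) with $y=\Phi x$ and $\mathcal B=\{0\}$. The number of blocks is $O(s)$ and does not depend on $d$. If $\alpha=0$, the support and amplitudes of $x$ are fixed in advance.*
2. *If $\phi(t+1,p)<\delta<1$, the same holds with $\alpha=0$ and with each $\xi_i$ uniform on the whole unit sphere of $\mathbb R^{d_i}$.*

**Remark 3.4.** Part 1 shows that $\psi_\alpha$ is the exact threshold for the class of $d$-spread laws. For the narrower class of uniform laws on whole blocks of arbitrary lengths, part 2 places the threshold between $\psi_0(t,p)$ and $\phi(t+1,p)$.

**Remark 3.5.** Some lower bound on $d$ is necessary. If all $d_i=1$, every signal is $0$-admissible. Let $P$ project onto the constant vector in $\mathbb R^{2s}$, let $m<2s$ and $\delta=m/(4s-m)$, and take $\Phi^\top\Phi=(1+\delta)(\mathrm{Id}-P)$. Then $\delta_m\le\delta$, but the indicator of $s$ coordinates is not uniquely recovered, whatever $p$ is. This is the familiar obstruction at $t/(4-t)$.

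## 4 Numerical comparison

The table evaluates (1.2) and (2.1) to three decimals. No proof depends on these values. By Remark 3.2 and Theorem 3.3, $\psi_1$ is the best possible bound for all signals as $s\to\infty$.

| $p$ | $t$ | $\phi(t,p)$, from [10] | $\psi_1(t,p)$ | $\psi_0(t,p)$ | $\phi(t+1,p)$ |
|---|---|---|---|---|---|
| 1 | 1 | – | 0.333 | **0.500** | 0.707 |
| 1 | 3/2 | 0.577 | 0.577 | **0.646** | 0.775 |
| 1 | 2 | 0.707 | 0.707 | **0.732** | 0.816 |
| 1/2 | 1 | – | 0.333 | **0.802** | 0.858 |
| 1/2 | 3/2 | 0.591 | 0.600 | **0.939** | 0.946 |
| 1/2 | 2 | 0.858 | 0.858 | **0.974** | 0.975 |

As $p\to0$, the two bounds at $t=2$ approach $1$ at very different rates. Taking $b=2$ in the identity $V(\phi(2,p))=1$, and using Lemma 2.1, we get
$$1-\phi(2,p)\ge\frac{2^p-1}{4+2^p}>\frac p9,\qquad 1-\psi_0(2,p)\le2p\,4^{-1/p}.$$

## 5 The proofs of Main Results

**Proof of Theorem 3.1.** Fix $\bar\delta\in(\delta,\psi_\alpha(t,p))$ and put $z=2\bar\delta/(1+\bar\delta)$, $U=U(\bar\delta)$ and $R=R(\bar\delta)$. Define
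$$\tau=\tfrac13\big(t-\alpha U-(1-\alpha)R\big)>0,\qquad K=\frac2{1-z}.$$
We work on the event of Lemma 2.4.

Let $x$ be $\alpha$-admissible. Partition $T=T_0\cup T_1$ so that $|T_0|\le\alpha s$ and $x[i]\in\mathbb R\xi_i$ for $i\in T_1$. Put $h=\tilde x-x$ and define $b_j,c_j$ by (2.3). If $h$ has at most $ts+2$ nonzero blocks, (3.2) follows directly from the RIP. Assume that it has more.

*Step 1: choice of scale.* Let $r_j=\max\{b_j,|c_j|/K\}$, which is positive exactly when $h[j]\ne0$. Start with $I=\emptyset$ and decrease a level $\eta$ from infinity. Whenever $\eta$ reaches some $r_j>0$, add $j$ to $I$, treating ties one at a time.

During this process the quantity $|I|+\frac z{2\eta}\sum_{j\notin I}b_j$ starts from $0$ and ends above $ts+2$. It varies continuously except for upward jumps of size at most $1$. So at some stage it lies in $[(t-\tau)s,(t-\tau)s+1]$. Stop there.

Inequality (3.2) is homogeneous in $(x,\tilde x)$, so we may assume $\eta=1$. With $B=\sum_{j\notin I}b_j$, we then have
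$$r_j\ge1\ \ (j\in I),\qquad r_j\le1\ \ (j\notin I),\qquad(t-\tau)s\le|I|+\frac z2B\le(t-\tau)s+1.\tag{5.1}$$
Thus (2.5) holds. Adding to it the inequality $(t-\tau)s\le|I|+\frac z2B$ gives
$$(t-2\tau)s\le\sum_{j=1}^MF_j+2C_0\|\Phi h\|_2^2,\qquad F_j=\begin{cases}1-(1-z)(b_j^2+c_j^2),&j\in I,\\ zb_j-(1-z)c_j^2,&j\notin I.\end{cases}\tag{5.2}$$

*Step 2: blocks outside $T$.* Here $c_j=0$. If $j\in I$, then $b_j\ge1$ and $F_j\le z\le zb_j^p$. If $j\notin I$, then $b_j\le1$ and $F_j=zb_j\le zb_j^p$.

Put $\gamma_i=\|x[i]\|_2^p-\|\tilde x[i]\|_2^p$ and $\Delta=(\|\tilde x\|_{2,p}^p-\|x\|_{2,p}^p+2\|x_{T^c}\|_{2,p}^p)_+$. Summing $b_j^p\le\|\tilde x[j]\|_2^p+\|x[j]\|_2^p$ over $j\notin T$ gives $\sum_{j\notin T}b_j^p\le\sum_{i\in T}\gamma_i+\Delta$. Therefore
$$\sum_{j=1}^MF_j\le\sum_{i\in T}(F_i+z\gamma_i)+\Delta.\tag{5.3}$$

*Step 3: blocks in $T_0$.* Here $c_i=0$ and $\gamma_i\le b_i^p$. If $i\in I$, then $b_i\ge1$, and $F_i+z\gamma_i\le U$ by the definition of $U$. If $i\notin I$, then $F_i+z\gamma_i\le2z\le U$.

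*Step 4: blocks in $T_1$.* Write $x[i]=a\xi_i$, so that $\gamma_i=|a|^p-((a+c_i)^2+b_i^2)^{p/2}$. In particular $\gamma_i\le|c_i|^p$. For $w\ge0$ and $0\le b\le1$, concavity gives $(w+1)^{p/2}-(w+b^2)^{p/2}\le1-b^p$. Since $(a+c_i)^2\ge(|a|-|c_i|)^2$, it follows that
$$\gamma_i\le\Gamma(|c_i|)+(1-b_i^p)_+.$$
By (5.1), one of three cases occurs.

- If $i\notin I$, then $b_i\le b_i^p\le1$. Hence $F_i+z\gamma_i\le z+z\Gamma(|c_i|)-(1-z)c_i^2\le R$.
- If $i\in I$ and $b_i\ge1$, then $F_i\le z-(1-z)c_i^2$ and $\gamma_i\le\Gamma(|c_i|)$. The same bound follows.
- If $i\in I$ and $|c_i|\ge K$, then $F_i+z\gamma_i\le2|c_i|-(1-z)c_i^2\le0\le R$.

*Step 5: the error bounds.* Since $R<U$ and $|T_0|\le\alpha s$, Steps 3 and 4 give
$$\sum_{i\in T}(F_i+z\gamma_i)\le\big(\alpha U+(1-\alpha)R\big)s=(t-3\tau)s.$$
With (5.2) and (5.3), this yields $\tau s\le2C_0\|\Phi h\|_2^2+\Delta$. One of the two terms on the right is at least $\tau s/2$, so
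$$\sqrt s\le(4C_0/\tau)^{1/2}\|\Phi h\|_2+(2/\tau)^{1/p}s^{\frac12-\frac1p}\Delta^{1/p}.\tag{5.4}$$
Next, $b_j^2\le b_j$ for $j\notin I$, and $B\le2(t+1)s/z$. So (2.5) also gives
$$\|h\|_2^2\le\|h_I\|_2^2+\sum_{j\notin I}c_j^2+B\le C'\big(s+\|\Phi h\|_2^2\big),$$
where $C'$ depends only on $t,p,\alpha,\delta$. Together with (5.4), this proves (3.2).

If $\rho\le\varepsilon$, then $x$ is feasible. Hence $\|\hat x^{l_2}\|_{2,p}\le\|x\|_{2,p}$ and $\|\Phi(\hat x^{l_2}-x)\|_2\le\varepsilon+\rho$, and (3.4) follows.

Under the hypothesis of (3.3), the vector $x_T$ is feasible, $\alpha$-admissible and block $s$-sparse. Applying (3.2) to $x_T$ gives
$$\|\hat x^{l_2}-x_T\|_2\le C\|\Phi(\hat x^{l_2}-x_T)\|_2\le C\big(\varepsilon+\rho+\sigma(\Phi)\|x_{T^c}\|_2\big).$$
The triangle inequality now gives (3.3). ∎

**Proof of Theorem 3.2.** The hypothesis makes $x_T$ feasible. Put $h=\hat x^{DS}-x_T$. Then $\|\Phi^\top\Phi h\|_\infty\le2\varepsilon$, and (3.2) gives
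$$\|h\|_2^2\le C^2\|\Phi h\|_2^2\le2C^2\varepsilon\|h\|_1\le2C^2\varepsilon\sqrt{d_{\max}}\,\|h\|_{2,1}.$$
Let $a_1\ge a_2\ge\cdots$ be the block norms of $h$. Minimality gives $\|h_{T^c}\|_{2,p}\le\|h_T\|_{2,p}$, and hence $\sum_{j>s}a_j^p\le\sum_{j\le s}a_j^p$. Consequently
$$\sum_{j>s}a_j\le a_s^{1-p}\sum_{j\le s}a_j^p\le\sum_{j\le s}a_j.$$
So $\|h\|_{2,1}\le2\sqrt s\,\|h\|_2$, and the result follows. ∎

**Proof of Corollary 3.1.** The first assertion is (3.4) with $\varepsilon=\rho=0$. For the second, put $\xi_i=Ox[i]/\|x[i]\|_2$, using any fixed unit vector of the block in place of $x[i]$ when $x[i]=0$. These directions are independent and uniform, and $Ox$ is $0$-admissible. Since $O$ preserves every block norm, Theorem 3.1 applied to $\Phi$ and $Ox$ gives the claim. ∎

**Proof of Theorem 3.3.** As in [16, 2], we take $\Phi^\top\Phi$ to be a multiple of a projection. The difference is that our kernel must contain a bad vector for every choice of the directions.

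Put $z=2\delta/(1+\delta)$ and $m=\lceil ts+2\rceil$. Suppose that a nonzero linear map $H$ into $\mathbb R^N$ satisfies
$$\|(Hu)_S\|_2^2\le z\|Hu\|_2^2\qquad\text{for all }u\text{ and all }|S|\le m.\tag{5.5}$$
Let $P$ be the orthogonal projection onto its range. Then $\|Pv\|_2^2\le z\|v\|_2^2$ for all block $m$-sparse $v$. Choose $\Phi$ of full row rank with $\Phi^\top\Phi=(1+\delta)(\mathrm{Id}-P)$. Then $n<N$ and $\Phi H=0$. Since $(1+\delta)(1-z)=1-\delta$, we also have $\delta_m\le\delta$.

(1) By assumption, $t<\alpha U(\delta)+(1-\alpha)R(\delta)$. Decreasing $\alpha$ slightly if necessary, we may assume $\alpha<1$. We have $\Gamma(0)=0$, and $\Gamma(c)>0$ for $c>0$, as one sees by taking $a$ large. So we can choose $b\ge1$ and $a,c>0$ such that $\gamma=a^p-((a-c)^2+1)^{p/2}>0$ and
$$t+\alpha(b^2-1)+(1-\alpha)c^2<z\big[\alpha(b^2+b^p)+(1-\alpha)(c^2+1+\gamma)\big].\tag{5.6}$$

Put $s_0=\lfloor\alpha s\rfloor$ and $s_1=s-s_0$. Let $k$ be the largest integer strictly below $s_0b^p+s_1\gamma$. Take disjoint index sets $T_0,T_1,T_2$ of sizes $s_0,s_1,k$, and let every block be $\mathbb R^d\oplus\mathbb R^{s_1d}$. For $u=(u_i)_{i\in T_1}\in\mathbb R^{s_1d}$ define
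$$(Hu)[i]=\begin{cases}(0,\ bu/\sqrt{s_1}),&i\in T_0,\\(cu_i,\ u/\sqrt{s_1}),&i\in T_1,\\(0,\ u/\sqrt{s_1}),&i\in T_2.\end{cases}$$
For $u\ne0$ and $|S|\le m$,
$$\frac{\|(Hu)_S\|_2^2}{\|Hu\|_2^2}\le\frac{m+s_0(b^2-1)+s_1c^2}{s_0b^2+s_1(c^2+1)+k}.$$
By (5.6), the right side is less than $z$ for all large $s$. So (5.5) holds.

Let each $\xi_i$ be uniform on the unit sphere of the first summand $\mathbb R^d$. For any outcome, take $u=(\xi_i)_{i\in T_1}$, so that $\|u\|_2^2=s_1$. Put $x[i]=a\xi_i$ on $T_1$, $x[i]=(Hu)[i]$ on $T_0$, and $x[i]=0$ on $T_2$. Then $x$ is $\alpha$-admissible and $\Phi(x-Hu)=\Phi x$. However,
$$\|x-Hu\|_{2,p}^p=s_1((a-c)^2+1)^{p/2}+k<s_1a^p+s_0b^p=\|x\|_{2,p}^p.$$

(2) By Lemma 2.1, $V(\delta)>t$. Choose $c>0$ with $t+c^2<z(c^2+c^p)$, and let $k$ be the largest integer strictly below $sc^p$. Take $s$ blocks $\mathbb R^d$ and $k$ blocks $\mathbb R^{sd}$. For $u=(u_i)_{i\le s}\in\mathbb R^{sd}$, put $(Hu)[i]=cu_i$ on the first $s$ blocks and $(Hu)[i]=u/\sqrt s$ on the others.

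The ratio $\|(Hu)_S\|_2^2/\|Hu\|_2^2$ is at most $(m+sc^2)/(k+sc^2)$, so (5.5) holds for large $s$. Let $x=c\sum_{i\le s}\xi_i$ and $u=(\xi_i)_{i\le s}$. Then $\|x-Hu\|_{2,p}^p=k<sc^p=\|x\|_{2,p}^p$. ∎

## 6 Conclusion

For mixed $l_2/l_p$ minimization with RIP constant $\delta$, an arbitrary active block requires $U(\delta)$ units of RIP order, while a block with a random, spread direction requires only $R(\delta)<U(\delta)$. This gives the threshold $\psi_\alpha(t,p)$, which is sharp for large $s$ and exceeds $\phi(t,p)$ whenever $\alpha<1$.

We have not optimized the constant $C$, and we do not know whether the logarithmic requirement on $d$ can be weakened. For equal block lengths and uniform directions, the exact threshold may exceed $\psi_0$, and it remains open.
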